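# Bias-Preserving Transport: Minimax Rates above the Exact Bias Floor for Centralized, Federated and Hybrid Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid training combines cloud gradients with federated pseudo-gradients, and both may be biased. The OmniISR analysis of Kou et al. bounds the resulting mean squared gradient by an $O(T^{-1/2})$ term plus an unspecified multiple of the squared bias $B^2$. We determine how fast the exact floor $B^2$ can be approached, for every order $p$ of smoothness and any number of gradient sources. Specifically, we give (i) a gradient tracker that exploits higher-order smoothness without enlarging the floor, (ii) lower bounds for all randomized algorithms that keep the coefficient of $B^2$ equal to one, and (iii) explicit mixing weights that attain these bounds in the noise-dominated regime. With a Lipschitz Hessian, the optimal excess over $B^2$ decays as $T^{-4/7}$ until it is comparable to $B^2$, and as $T^{-1/2}$ afterwards. For a positive bias, no finite order of smoothness improves the final exponent, which is $1/2$ with noise and $1$ without noise.

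## 1 Introduction

Edge systems often train one model on data held under different rules. Some data can be pooled for centralized learning (CL), while the rest stays on devices and is reached through federated learning (FL). Pooled data may be unrepresentative and local updates drift, so neither source gives an unbiased gradient of the global objective $f$.

OmniISR [1] treats CL, FL and their hybrid in one framework. Its hybrid convergence theorem [1, Theorem 4] states that

$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(\theta_t)\|^2\le \frac{C\Delta}{\alpha_{\min}\eta\sqrt T}+\frac{C\eta\sigma_{\rm eff}^2}{\sqrt T}+CB_{\rm eff}^2. \tag{1}
$$

Here $\Delta$ is the initial gap, $\eta/\sqrt T$ is the step size, $\alpha_{\min}$ is the smallest cloud weight, and $B_{\rm eff},\sigma_{\rm eff}$ describe the mixed gradient. Once $T$ is large, the last term hides the others. The informative quantity is therefore the *excess over the exact floor*. Three obstacles arise in determining it.

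**First, faster methods amplify bias.** Methods that exploit higher-order smoothness combine gradients with signed weights. This multiplies the bias by the $\ell_1$ norm of the weights. Moreover, a Taylor error $r$ adds about $2B\|r\|$ to the squared error.

**Second, standard hard functions lose constant factors.** They hide a gradient component that may be several times larger than their smallest gradient norm. To prove a bound just above $B^2$, the ratio of these two quantities must tend to one.

**Third, the value of a source depends on the horizon.** A biased source with little noise helps early and harms later. A fixed lower bound on its weight cannot reflect this.

We address these obstacles with three strategies.

1. **Bias-preserving transport (BPT).** We extrapolate with weights of $\ell_1$ norm $1+O(s^2)$, where $s$ is a normalized step length. The descent inequality pays for the $O(s^2)$ part.
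2. **A chain of cones.** Each link of our hard function is a distance function to a hidden point. Its gradient norm is exactly one, and its hidden component has norm at most one.
3. **Threshold mixing.** For a target gradient norm $G$, a source with bias $B_i$ and variance $\sigma_i^2$ receives weight proportional to $(G-B_i)_+/\sigma_i^2$.

For example, take one source and an $L$-smooth objective with a $\rho$-Lipschitz Hessian. Up to an additive $O(L\Delta/T)$, and provided $\Delta$ is not too small, the minimax value of $\mathbb E\|\nabla f\|^2$ is

$$
B^2+\Theta\left(\min\left\{\Big(\frac{L\Delta\sigma^2}{T}\Big)^{1/2},\ \Big(\frac{\sqrt\rho\,\Delta\sigma^2}{T}\Big)^{4/7}+\Big(\frac{\sqrt{\rho B}\,\Delta\sigma^2}{T}\Big)^{1/2}\right\}\right).
$$

The contributions are as follows.

- We strengthen (1) to a bound with floor exactly $B^2$ and the optimal noise term at every order of smoothness. It needs neither $\alpha_{\min}$ nor bounded gradients (Theorem 3).
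- We prove a matching lower bound on the noise term, with constants independent of the number of sources (Theorems 4 and 5).
- We show that bias alone removes the accelerated exponent. Without noise, the excess is $\Theta(1/T)$ for $B>0$, although $O(T^{-8/7})$ is attainable for $B=0$ with a Lipschitz Hessian.

One gap remains. For $p\ge2$, we do not determine the optimal coefficient of the $1/T$ term.

Section 2 reviews related works, Section 3 presents the method and its guarantees, and Section 4 concludes. The proofs are in the appendices.

## 2 Related Works

### 2.1 Centralized Learning Optimization

With unbiased gradients, SGD attains mean squared gradient $O(T^{-1/2})$ [2], which is optimal under first-order smoothness [3]. Implicit gradient transport [4] yields the gradient-norm rate $T^{-2/7}$ when the Hessian is Lipschitz [5]. He [6] uses several extrapolation points to reach $T^{-p/(3p+1)}$, up to logarithms. Without noise, a Lipschitz Hessian permits squared gradient $O(T^{-8/7})$ [7], and [8] combines this acceleration with the stochastic rate.

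Our tracker builds on [4]–[6], and the exponents we recover at $B=0$ are due to [5], [6]. Those works assume unbiased gradients. Our addition is a choice of nodes and weights that preserves the bias floor.

### 2.2 Optimization with Biased Gradients

The analysis of Ajalloeian and Stich [9] gives

$$B^2+O\big(\sigma\sqrt{L\Delta/T}+L\Delta/T\big)$$

for SGD. This is the case $p=1$ of Theorem 3, and we do not claim it as new.

The closest lower bound is due to Shyam and Bullins [10]. They show that zero-respecting first-order algorithms need

$$\Omega\Big(\frac{L\Delta}{\epsilon+B^2}+\frac{L\Delta\sigma^2}{\epsilon^2+B^4}\Big)$$

queries to reach gradient norm $O((\epsilon+B^2)^{1/2})$. They also study biased higher-derivative oracles. The displayed bound stays finite as $\epsilon\to0$, so it does not determine the rate of approach to the floor.

Our bounds determine this rate and cover all randomized algorithms. The construction uses hidden directions and flat gates from [11], and rare informative responses and norm-based gates from [3]. The cones and their gradual disclosure are what remove the constant-factor loss.

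### 2.3 Unified Centralized and Federated Learning

Mixed central and federated training appears in [1], [12], and weighted averaging of biased gradients is analyzed in [13]. The form of our weights is classical in minimax linear estimation [14]. Under Hessian similarity, a biased loss can also serve as a proxy for the objective [15], [16]. We assume no such structure and bound only the size of the bias, as [1] does.

## 3 Methodology

Table 1 lists the notation. We first present the mechanism and its working modes, then the guarantees and their consequences. Constants $c,C$, and those hidden in $O(\cdot)$ and $\asymp$, depend only on $p$, except in statements about the exponent of $T$ alone.

**Table 1. Key notation.**

| Symbol | Description |
|---|---|
| $f$, $\Delta$ | Objective (for example, the total loss of [1]) and bound on $f(\theta_0)-\inf f$ |
| $L_q$, $L=L_1$ | Lipschitz constant of $D^qf$, for $1\le q\le p$ |
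| $B_i,\sigma_i^2$ | Bias and variance bounds of source $i=1,\dots,N$ |
| $B_*$ | $\min_iB_i$ |
| $\lambda(G)$ | Effective curvature, $\min_{q\le p}L_q^{1/q}G^{1-1/q}$ |
| $R(G)$ | Length scale, $G/\lambda(G)=\max_{q\le p}(G/L_q)^{1/q}$ |
| $M(G)$ | Normalized gap, $\lambda(G)\Delta/G^2$ |
| $I(G)$ | Information per round, $\sum_i(G-B_i)_+^2/\sigma_i^2$ |

We use $0/0=0$ and $a/0=\infty$ for $a>0$. The function $\lambda$ is nondecreasing and at most $L$, the ratio $\lambda(G)/G$ is nonincreasing, and $M$ is continuous and strictly decreasing.

### 3.1 The Proposed BPT Mechanism

Fix a level $G>0$. Write $\lambda=\lambda(G)$ and $R=R(G)$, and let $q$ attain the minimum defining $\lambda$, so that $L_qR^q=G$. If $q=1$, BPT is plain SGD with step size $\min\{1/L,\sqrt{\Delta/(L\sigma^2T)}\}$. Suppose from now on that $q\ge2$.

#### 3.1.1 The Stencil

Let $0<\beta\le1/2$, and consider a move from $\theta$ to $\theta^+=\theta+\beta sRu$, where $\|u\|=1$ and $s\ge0$. To carry a moving average of gradients to the new point, we need to estimate

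$$
\Psi=\frac{\nabla f(\theta^+)-(1-\beta)\nabla f(\theta)}{\beta}.
$$

We use gradients at points $\theta+z_lRu$ with weights $a_l$, chosen as follows.

- If $s\le1/\beta$, put weight $1$ on the node $\bar s=\min\{s,1\}$. Add correction weights $c_0,\dots,c_{q-1}$ on the nodes $l/q$, determined by the Vandermonde system
$$
\sum_lc_l=0,\qquad \sum_lc_l(l/q)^j=\beta^{j-1}s^j-\bar s^{\,j}\quad(1\le j<q). \tag{2}
$$
- If $s>1/\beta$, put weight $1/\beta$ on the node $\beta s$ and weight $-(1-\beta)/\beta$ on the node $0$.

#### 3.1.2 The Update

Let $g(\theta)$ denote a fresh gradient response with variance at most $\sigma^2$. With $C_1$ from Lemma 2, set

$$
\beta=\min\Big\{\frac12,\sqrt{\frac{\lambda\Delta}{\sigma^2T}}\Big\},\qquad
\eta=\min\Big\{\frac1{2L},\frac{\beta}{\lambda\sqrt{2C_1}}\Big\},\qquad
K=\Big\lfloor\frac{T}{2(p+1)}\Big\rfloor .
$$

**Algorithm 1 (BPT).**

1. Let $m_0$ be the average of $\lceil1/\beta\rceil$ responses at $\theta_0$.
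2. For $t=0,\dots,K-1$, set $\theta_{t+1}=\theta_t-\eta m_t$. Form the stencil of this move, with direction $u_t$ and length $s_t=\eta\|m_t\|/(\beta R)$, and set
$$
m_{t+1}=(1-\beta)m_t+\beta\sum_la_l\,g(\theta_t+z_lRu_t).
$$
3. Return a uniformly random element of $\theta_0,\dots,\theta_{K-1}$.

**Remark 1 (Relation to the OmniISR update).** For $q=2$ and $s_t\le1$, the corrections vanish and the only query is $y_{t+1}=\theta_t-\eta m_t/\beta$. While this persists,

$$y_{t+1}=y_t-\eta g(y_t),\qquad \theta_{t+1}=(1-\beta)\theta_t+\beta y_{t+1}.$$

BPT is then the update of [1], followed by a moving average of the parameters.

### 3.2 Three Working Modes

In every mode, BPT uses a convex combination $g=\sum_i\alpha_ig_i$ of the sources. The **CL mode** uses only the cloud gradient, with parameters $(B_c,\sigma_c)$. The **FL mode** uses only the federated pseudo-gradient, with parameters $(B_f,\sigma_f)$. The **hybrid mode** uses

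$$
\alpha_i\propto\frac{(G-B_i)_+}{\sigma_i^2}. \tag{3}
$$

If a noiseless source has $B_i<G$, it receives all the weight. The setting of [1] has $N=2$. Larger $N$ allows separate regions or clients to count as separate sources.

### 3.3 Theoretical Guarantees

#### 3.3.1 Common Assumptions

**Assumption 1 (Smoothness of order $p$).** The function $f:\mathbb R^d\to\mathbb R$ satisfies $f(\theta_0)-\inf f\le\Delta$. For $1\le q\le p$, its derivative $D^qf$ is $L_q$-Lipschitz in operator norm, with $L_q>0$.

The case $p=1$ is the smoothness used in (1). The case $p=2$ adds the Lipschitz Hessian that [1] assumes for its saddle-point analysis.

**Assumption 2 (Biased sources).** In each round the algorithm chooses $\theta$ and receives $g_i=\nabla f(\theta)+b_i+\xi_i$ from every source $i$. The vector $b_i$ is determined by $\theta$ and the past, and $\|b_i\|\le B_i$. Conditionally on $\theta$ and the past, the $\xi_i$ are centered and mutually uncorrelated, with $\mathbb E\|\xi_i\|^2\le\sigma_i^2$.

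This is Assumption 4 of [1], with expectations conditioned on the whole past. We define the minimax risk

$$
\mathcal R(T)=\sup_d\ \inf_{\text{algorithms}}\ \sup_{f,\ \text{sources}}\ \mathbb E\|\nabla f(\hat\theta)\|^2 .
$$

The infimum is over all randomized algorithms that use at most $T$ rounds and output any point $\hat\theta$.

#### 3.3.2 Convergence of BPT

In this subsection, each response $g$ used by BPT has conditional bias at most $B$ and conditional variance at most $\sigma^2$.

**Lemma 1 (Stencil bound).** Let $\mu=\min\{s,s^2\}$. The stencil has at most $p+1$ nodes, and

$$
\sum_l|a_l|\le1+C\mu,\qquad \Big\|\sum_la_l\nabla f(\theta+z_lRu)-\Psi\Big\|\le CG\mu .
$$

**Lemma 2 (Tracking bound).** Suppose $B\le G$ and $\beta\sigma^2\le G^2$. Let $e_t=m_t-\nabla f(\theta_t)$, and let $\mathbb E_t$ condition on the history that determines $m_t$. For a constant $C_1$ depending only on $p$,

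$$
\mathbb E_t\|e_{t+1}\|^2\le(1-\beta)\|e_t\|^2+\beta B^2+2\beta^2\sigma^2+C_1\beta G^2s_t^2 .
$$

**Theorem 3 (Convergence to the exact floor).** Let Assumption 1 hold, let $T\ge4(p+1)$, and let $G>0$ satisfy

$$G\ge B,\qquad M(G)\ge4,\qquad \sigma\sqrt{\lambda(G)\Delta/T}\le G^2.$$

Then BPT uses at most $T$ rounds, and

$$
\mathbb E\|\nabla f(\hat\theta)\|^2\le\underbrace{B^2}_{\text{bias floor}}+\underbrace{C\sigma\sqrt{\frac{\lambda(G)\Delta}{T}}}_{\text{variance}}+\underbrace{\frac{CL\Delta}{T}}_{\text{initial gap}}. \tag{4}
$$

The left side is an average over iterates, as in (1). Compared with biased SGD [9], the curvature in the variance term falls from $L$ to $\lambda(G)$, while the floor is unchanged.

**Remark 2 (Arbitrary schedules).** Theorem 3 applies to any schedule $\alpha_t\in[0,1]$ of cloud weights, with $B=B_{\rm eff}$ and $\sigma^2=\max_t[\alpha_t^2\sigma_c^2+(1-\alpha_t)^2\sigma_f^2]$. It therefore retains any cancellation between the two biases. It also covers the alternating schedule, for which $\alpha_{\min}=0$.

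#### 3.3.3 Lower Bound above the Floor

**Theorem 4 (Lower bound).** There are constants $c_1\in(0,1)$ and $C_0\ge5$ with the following property. Let $G>B_*$ and $M(G)\ge C_0$. If either

$$
\text{(a)}\quad T\,I(G)\le c_1M(G)\qquad\text{or}\qquad\text{(b)}\quad T\,(1-B_*^2/G^2)\le c_1M(G),
$$

then

$$\mathcal R(T)\ge B_*^2+\tfrac12(G^2-B_*^2).$$

In case (b), the hard sources have no noise.

#### 3.3.4 Minimax Convergence of Hybrid Training

Define

$$G_T=\inf\{G>B_*:\ TI(G)\ge M(G)\},$$

and let $H_T>B_*$ be the unique solution of $T(1-B_*^2/H^2)=M(H)$.

**Theorem 5 (Main result).** Under Assumptions 1 and 2, suppose $T\ge4(p+1)$ and $M(\max\{G_T,H_T\})\ge C_0$. Then

$$
c\Big(G_T^2-B_*^2+\frac{\lambda(H_T)\Delta}{T}\Big)\ \le\ \mathcal R(T)-B_*^2\ \le\ C\Big(G_T^2-B_*^2+\frac{L\Delta}{T}\Big). \tag{5}
$$

The upper bound is achieved by BPT with weights (3), as $G$ decreases to $G_T$.

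The condition on $M$ holds for all large $T$ if $B_*=0$ or $M(B_*)>C_0$. For $p=1$ we have $\lambda=L$, so the two sides of (5) always match. For every $p$, they match in all parameters whenever $G_T^2-B_*^2\ge L\Delta/T$. This holds for all large $T$ if the least biased sources have positive variance bounds.

**Corollary 6 (Explicit rate).** For one source with parameters $(B,\sigma)$, put $A_q=L_q^{1/q}\Delta\sigma^2/T$. Then

$$
G_T^2-B^2\asymp\min_{q\le p}\Big\{A_q^{2q/(3q+1)}+\big(A_qB^{1-1/q}\big)^{1/2}\Big\}. \tag{6}
$$

For $q\ge2$, the two terms cross when they equal $B^2$. Higher-order smoothness thus improves the exponent of $T$ before that point, and only the coefficient afterwards.

### 3.4 Complexity Analysis for $\epsilon$-Stationarity

For one source, let $T(\epsilon)$ be the least $T$ with $\mathcal R(T)\le\epsilon$.

**Corollary 7.** Let $\epsilon>B^2$, $M(2\sqrt\epsilon)\ge C_0$ and $\lambda=\lambda(\sqrt\epsilon)$. Then

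$$
c\Big[\frac{\lambda\Delta\sigma^2}{(\epsilon-B^2)^2}+\frac{\lambda\Delta}{\epsilon-B^2}\Big]\le T(\epsilon)\le C\Big[\frac{\lambda\Delta\sigma^2}{(\epsilon-B^2)^2}+\frac{L\Delta}{\epsilon-B^2}\Big].
$$

The corresponding bound in [1] diverges at $\epsilon=CB_{\rm eff}^2$. Corollary 7 places the divergence at exactly $B^2$ and shows that its order is two with noise and one without. When $p=2$ and $\rho\sqrt\epsilon\le L^2$, the noise term is smaller than that of biased SGD by the factor $L/(\rho^{1/2}\epsilon^{1/4})$.

### 3.5 Comparison among Training Modes

Table 2 specializes Theorem 5 to large $T$, for positive biases and variances satisfying its condition on $M$. Here $\sigma_*^{-2}=\sum_{i:B_i=B_*}\sigma_i^{-2}$, so that $I(G)=(G-B_*)^2/\sigma_*^2$ just above $B_*$.

**Table 2. Minimax behavior of the three modes.**

| Mode | Exact floor | Order of the excess |
|---|---|---|
| CL | $B_c^2$ | $\sigma_c\sqrt{\lambda(B_c)\Delta/T}$ |
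| FL | $B_f^2$ | $\sigma_f\sqrt{\lambda(B_f)\Delta/T}$ |
| Hybrid | $\min\{B_c,B_f\}^2$ | $\sigma_*\sqrt{\lambda(B_*)\Delta/T}$ |

If $B_f<B_c$, the cloud weight in (3) at $G=G_T$ is positive exactly when

$$T<\frac{M(B_c)\,\sigma_f^2}{(B_c-B_f)^2}.$$

Beyond this horizon, $G_T$ is the same as for the federated source alone.

## 4 Conclusion

We studied hybrid training in terms of the excess over its exact bias floor.

1. BPT exploits smoothness of any order without enlarging the floor.
2. With the weights (3), its noise term is minimax optimal for any number of sources.
3. A positive bias forces the final exponents $1/2$ with noise and $1$ without, at every order of smoothness.

Two questions remain. For $p\ge2$, the optimal coefficient of $\Delta/T$ is only located between $\lambda(H_T)$ and $L$; at $B=0$, accelerated methods [7], [8] have a better noise-free term than BPT. Also, our hard sources use history-dependent biases, as Assumption 2 permits, and more structured biases may allow faster rates.

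## Appendix A: Proofs of the Upper Bound

### A.1 Proof of Lemma 1

If $s>1/\beta$, the stencil equals $\Psi$ exactly, and $\sum_l|a_l|\le2/\beta\le2s=2\mu$.

Let $s\le1/\beta$. Every right side in (2) has absolute value at most $\mu$:

- For $s\le1$, it is zero when $j=1$ and at most $s^2$ in absolute value when $j\ge2$.
- For $s>1$, both $\beta^{j-1}s^j=s(\beta s)^{j-1}$ and $\bar s^{\,j}=1$ lie in $[0,s]$.

The Vandermonde matrix depends only on $q$, so $\sum_l|c_l|\le C\mu$. This proves the first claim.

By Taylor's theorem and $L_qR^q=G$, the map $z\mapsto\nabla f(\theta+zRu)$ is a polynomial of degree below $q$ plus a remainder of norm at most $G|z|^q$. By (2), the stencil and $\Psi$ agree on the polynomial. Their difference therefore has norm at most

$$
G\Big(\bar s^{\,q}+\sum_l|c_l|+\beta^{q-1}s^q\Big)\le CG\mu,
$$

where we used $q\ge2$ and $\beta s\le1$. ∎

### A.2 Proof of Lemma 2

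Discard nodes of weight zero, and number the rest $l=1,\dots,k$ in query order. Let $b_l,\xi_l$ be the bias and noise of the $l$th response, and let $r$ be the error vector in Lemma 1. Put

$$
A=\sum_l|a_l|,\qquad \omega_l=|a_l|/A,\qquad \tilde b_l=\operatorname{sign}(a_l)Ab_l+r .
$$

Since $\nabla f(\theta_{t+1})=(1-\beta)\nabla f(\theta_t)+\beta\Psi$, we have $e_{t+1}=S_k$, where

$$
S_0=(1-\beta)e_t,\qquad S_l=S_{l-1}+\beta\omega_l\tilde b_l+\beta a_l\xi_l .
$$

Lemma 1 and $B\le G$ give $\|\tilde b_l\|\le B+CG\mu$. Both $\mu$ and $\mu^2$ are at most $s_t^2$, so

$$
\|\tilde b_l\|^2\le B^2+CG^2s_t^2,\qquad \sum_la_l^2\le A^2\le1+Cs_t^2. \tag{7}
$$

A later bias may depend on earlier noise, so we treat the responses one at a time. Let $W_l=1-\beta+\beta\sum_{i\le l}\omega_i\in[1/2,1]$. The noise $\xi_l$ is centered given $S_{l-1}$ and $\tilde b_l$. Together with convexity of the squared norm, this gives

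$$
\frac{\mathbb E_t\|S_l\|^2}{W_l}\le\frac{\mathbb E_t\|S_{l-1}\|^2}{W_{l-1}}+\beta\omega_l\,\mathbb E_t\|\tilde b_l\|^2+2\beta^2a_l^2\sigma^2 .
$$

Sum over $l$, and use $W_0=1-\beta$, $W_k=1$, (7) and $\beta\sigma^2\le G^2$. ∎

### A.3 Proof of Theorem 3

If $q=1$, we repeat the argument of [9]. Let $h$ be the conditional mean of the response. Since $\eta\le1/L$ and $2\langle\nabla f,h\rangle\ge\|\nabla f\|^2+\|h\|^2-B^2$, smoothness gives

$$
\mathbb E_tf(\theta_{t+1})\le f(\theta_t)-\tfrac\eta2\big(\|\nabla f(\theta_t)\|^2-B^2\big)+\tfrac12L\eta^2\sigma^2 .
$$

Summing over $T$ steps proves (4) for a uniformly random iterate.

Let $q\ge2$. The hypotheses give $\beta\sigma^2\le G^2$ and $1/\beta\le\max\{2,T/M(G)\}$. Hence initialization uses at most $T/2$ rounds. The loop uses at most $(p+1)K\le T/2$ rounds, and $K\ge T/(4(p+1))$. Moreover,

$$\mathbb E\|e_0\|^2\le(B+\sigma\sqrt\beta)^2\le4G^2\le\lambda\Delta.$$

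Smoothness, $\eta\le1/(2L)$ and the identity $2\langle\nabla f(\theta_t),m_t\rangle=\|\nabla f(\theta_t)\|^2+\|m_t\|^2-\|e_t\|^2$ yield

$$
\frac2\eta\big(f(\theta_{t+1})-f(\theta_t)\big)\le-\|\nabla f(\theta_t)\|^2+\|e_t\|^2-\tfrac12\|m_t\|^2 .
$$

By the choice of $\eta$,

$$C_1G^2s_t^2=C_1(\lambda\eta/\beta)^2\|m_t\|^2\le\tfrac12\|m_t\|^2.$$

Define $\Phi_t=\frac2\eta(f(\theta_t)-\inf f)+\frac1\beta\|e_t\|^2$. Adding Lemma 2, divided by $\beta$, to the descent inequality gives

$$
\mathbb E_t\Phi_{t+1}\le\Phi_t-\|\nabla f(\theta_t)\|^2+B^2+2\beta\sigma^2 .
$$

Therefore

$$
\frac1K\sum_{t<K}\mathbb E\|\nabla f(\theta_t)\|^2\le B^2+2\beta\sigma^2+\frac{2\Delta}{\eta K}+\frac{\lambda\Delta}{\beta K}.
$$

Finally, use $1/\eta\le2L+C\lambda/\beta$, the definition of $\beta$, and $\lambda\le L$. ∎

## Appendix B: Proof of Theorem 4

The hard function has a progress variable $x$ and a search variable $y$. At link $j$, the variable $y$ lies on a cone centered at a hidden point $u_j$. The next progress direction $w_j$ becomes visible only when $y$ is near $u_j$. The last cone is shallow enough for the bias to hide it forever.

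### B.1 Construction

Fix a smooth even function $\kappa:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$, vanishes outside $(-2,2)$, and is nonincreasing on $[0,\infty)$. Put $P(t)=(9+\|\kappa'\|_\infty)(t+16)$ and

$$
\ell(t)=P(t)\kappa(t),\qquad \phi(t)=P(t)\big(\kappa(t/8)-\kappa(t)\big),\qquad \psi(t)=\mathbf 1_{t>0}\big(1-\kappa(t/4)\big).
$$

Thus $\ell\ge0$, and $\phi$ vanishes on $[-1,1]$. We also need two radial profiles.

- Let $\nu(r)=\int_0^r(1-\kappa(8t))\,dt$ and $V(y)=\nu(\|y\|)$. Then $V$ is smooth and 1-Lipschitz, and $\nabla V(y)=y/\|y\|$ for $\|y\|\ge1/4$.
- Let $\omega(0)=\omega'(0)=0$ and $\omega''(r)=\kappa(r/2)$. Then $\omega(r)=r^2/2$ on $[0,2]$.

Take orthonormal vectors $w_1,\dots,w_n\in\mathbb R^D$, unit vectors $u_1,\dots,u_n\in\mathbb R^D$, and $\vartheta\in[0,1]$. Set $\vartheta_j=1$ for $j<n$ and $\vartheta_n=\vartheta$. Write $x_j=\langle w_j,x\rangle$. With constants $A_0,Q\ge1$ fixed below and $\varrho=A_0\sqrt n$, define

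$$
F_0(x)=\varrho^2\omega(\|x\|/\varrho)-\kappa(\|x\|/\varrho)\sum_{j=1}^n\phi(x_j),
$$

$$
\chi(x)=\kappa\big(\|\nabla F_0(x)\|/Q\big),\qquad \Gamma_j(x)=\kappa\big(2\|(1-\psi(x_i))_{i<j}\|\big),
$$

$$
h_j(x,y)=\chi(x)\Gamma_j(x)\Big[\kappa(x_j/2)\big(1+\vartheta_jV(y)-\vartheta_jV(y-u_j)\big)+\kappa(4\|y-u_j\|)\,\ell(x_j)\Big],
$$

$$
F(x,y)=F_0(x)+V(y)-\sum_{j=1}^nh_j(x,y).
$$

The factor $1+\vartheta_jV(y)-\vartheta_jV(y-u_j)$ lies in $[0,2]$, so the square bracket is nonnegative. The gate $\Gamma_j$ is nondecreasing in each $x_i$. It equals $1$ if $x_i\ge8$ for all $i<j$, and $0$ if $x_i\le4$ for some $i<j$.

**Lemma 8.** For suitable absolute constants $A_0$ and $Q$, the following hold.

1. $F(0)-\inf F\le Cn$, $\|\nabla(\chi\Gamma_j)\|\le C$, and $\|D^qF\|\le C$ for $2\le q\le p+1$.
2. $\|\nabla F(x,y)\|\ge1$ if $\|x\|\ge\varrho$, or if $x_j<8$ for some $j<n$.
3. $\|\nabla F(x,y)\|\ge\vartheta-2\delta$ if $x_n<8$, $\|y-u_n\|>1/2$ and $|\langle y,u_n\rangle|\le\delta\|y\|$, where $\delta\ge0$.

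*Proof.* **Derivative bounds.** We use two dimension-free facts. A coordinatewise map $x\mapsto(\varphi(x_i))_i$ has $q$th derivative of norm at most $\|\varphi^{(q)}\|_\infty$ for $q\ge1$. The radial functions $\kappa(\|\cdot\|)$, $V$ and $\omega(\|\cdot\|)$ have bounded derivatives of each order $q\ge1$, uniformly in dimension, since evaluating such a derivative involves only a $(q+1)$-dimensional subspace.

The sum $\sum_j\phi(x_j)$ is $O(n)$, its gradient is $O(\sqrt n)$, and its higher derivatives are $O(1)$. The $q$th derivative of $\kappa(\|x\|/\varrho)$ is $O(n^{-q/2})$. Their product thus has gradient $O(\sqrt n)$ and higher derivatives $O(1)$.

It follows that $F_0$ has bounded derivatives of each order at least two. Hence $\chi$, $\Gamma_j$ and $h_j$ have bounded derivatives of each order. These bounds are independent of $n,D,A_0,Q$.

If $h_j\ne0$ at a point, then $|x_j|<4$, so $h_i=0$ there for all $i>j$. The open sets $\{h_j\ne0\}$ are therefore disjoint. On each of them, $h=\sum_jh_j$ equals a single term, and $h$ vanishes on the interior of the complement of their union. Together these open sets are dense. By continuity, $h$ satisfies the same derivative bounds as one term. Part 1 follows, since also $F(0)\le0$ and $F\ge-Cn$.

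Choose $Q$ to exceed the resulting bound on $\|\nabla h\|$ by one. For $\|x\|\ge\varrho$ we have $\|\nabla F_0\|\ge(A_0-C)\sqrt n$. Choose $A_0$ so that this exceeds $2Q$.

**Gradient bounds.** If $\|\nabla F_0(x)\|\ge Q$, then $\|\nabla F\|\ge1$. Otherwise $\|x\|<\varrho$, and near $x$ we have $\chi=1$ and $F_0=\|x\|^2/2-\sum_j\phi(x_j)$.

Let $j$ be the first index with $t:=x_j<8$. Then $\Gamma_j=1$, the terms $h_i$ with $i<j$ vanish nearby, and the terms with $i>j$ are nondecreasing in $t$.

*Case 1: $|t|>2$ or $\|y-u_j\|\le1/4$.* Here $\kappa(4\|y-u_j\|)\ell'(t)=\ell'(t)$, so

$$
\partial_tF\le t-\frac{d}{dt}\big[P(t)\kappa(t/8)\big]+|\kappa'(t/2)| .
$$

For $|t|\le8$, this is at most $8-9=-1$. For $t<-8$, the derivative in the middle is nonnegative and the last term is zero, so $\partial_tF\le-8$. Thus $\|\nabla F\|\ge1$.

*Case 2: $|t|\le2$ and $\|y-u_j\|>1/4$.* The terms with $i>j$ vanish nearby, and

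$$
\nabla_yF=(1-\vartheta_j)\nabla V(y)+\big(\vartheta_j-4\ell(t)\kappa'(4\|y-u_j\|)\big)\,a,\qquad a=\frac{y-u_j}{\|y-u_j\|}.
$$

The coefficient of $a$ is at least $\vartheta_j$. If $j<n$, this gives $\|\nabla F\|\ge1$. If $j=n$, the hypotheses of part 3 give $\langle\nabla V(y),a\rangle\ge-2\delta$, and hence $\langle\nabla_yF,a\rangle\ge\vartheta-2\delta$. ∎

### B.2 Scaling and Randomization

Let $n=\lfloor c_0M(G)\rfloor$ and $\vartheta=B_*/G$. Set $\theta_0=0$ and

$$
f(\theta)=G'r\,F(\theta/r),\qquad r=C'R(G),
$$

where $G'\le G$ is fixed below. By Lemma 8, Assumption 1 holds if $C'$ is a large constant and then $c_0$ is a small one. Taking $C_0\ge2/c_0$ ensures $n\ge2$ and $n-1\ge c_0M(G)/3$. We write each query as $\theta=r(x,y)$.

In case (a), let $k=1$. In case (b), let $Z=G^2/(G^2-B_*^2)$ and $k=\max\{1,\lceil Z\rceil-1\}$. Then

$$
k\ge Z/2,\qquad\text{and}\qquad \sqrt{1-1/k}<\vartheta\ \text{ if }k\ge2. \tag{8}
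$$

Draw two independent, uniformly random orthonormal families $(w_j)_{j\le n}$ and $(v_{j,l})_{j\le n,\,l\le k}$ in $\mathbb R^D$. Put $u_j=k^{-1/2}\sum_lv_{j,l}$.

The sources keep a state $(j,l)$, initially $(1,0)$, with $l\le k/2$. In this state the *disclosed* vectors are all $w_i$ and $v_{i,\cdot}$ with $i<j$, together with $v_{j,1},\dots,v_{j,l}$.

Fix a small $\zeta>0$ with $2\varrho\zeta<1$ and $6\sqrt k\,\zeta<1/5$. Call $(x,y)$ *typical* if $|\langle w,x\rangle|\le\zeta\|x\|$ and $|\langle v,y\rangle|\le\zeta\|y\|$ for every undisclosed $w$ and $v$.

### B.3 The Gradient at a Typical Query

Write $u_j=u'+u''$, where $u'$ is the disclosed part. Then $\|u''\|^2=1-l/k\ge1/2$. Put

$$
s=\|y-u_j\|,\qquad \hat s=\big(\|y-u'\|^2+1-l/k\big)^{1/2}\ge\|u''\| .
$$

At a typical query, $|s^2-\hat s^2|=2|\langle y,u''\rangle|\le2\sqrt k\,\zeta\|y\|$. Also $\|y\|\le\hat s+1\le3\hat s$. Hence

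$$
|s-\hat s|\le6\sqrt k\,\zeta\qquad\text{and}\qquad s>1/2 .
$$

In a neighborhood of a typical query,

$$
F(x,y)=\tilde F_j(x,y)+\vartheta_j\Lambda_j(x)V(y-u_j), \tag{9}
$$

where $\tilde F_j$ and $\Lambda_j$ depend only on $(w_i,u_i)_{i<j}$. To define them, restrict the sum in $F_0$ to $i<j$, use this truncation in $\chi$ as well, and set

$$\Lambda_j=\chi\Gamma_j,\qquad \tilde F_j=F_0+V-\sum_{i<j}h_i-\Lambda_j(1+\vartheta_jV).$$

To check (9), suppose first that $\|x\|\le2\varrho$. Then $|x_i|<1$ for $i\ge j$. So, nearby, the truncation changes nothing, $\kappa(x_j/2)=1$, and $\Gamma_i=0$ for $i>j$. The term containing $\ell(x_j)$ vanishes because $s>1/2$. If instead $\|x\|>2\varrho$, the radial cutoff and $\chi$ vanish nearby, with or without truncation.

Define the following vector, which depends only on the query and the disclosed vectors:

$$
S=\nabla\tilde F_j+\vartheta_j\Big(\nu(\hat s)\nabla\Lambda_j,\ \Lambda_j\frac{y-u'}{\hat s}\Big).
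$$

Differentiating (9) and replacing $s$ by $\hat s$ gives

$$
\Big\|\nabla F-S+\vartheta_j\Big(0,\ \Lambda_j\frac{u''}{\hat s}\Big)\Big\|\le\vartheta_j\zeta',\qquad \zeta':=C\sqrt k\,\zeta . \tag{10}
$$

Now fix $G'=G/(1+\zeta')$. Since $0\le\Lambda_j\le1$ and $\|u''\|\le\hat s$, the hidden part $e=\nabla f-G'S$ satisfies

$$
\|e\|\le\vartheta_jG . \tag{11}
$$

### B.4 The Sources

At an atypical query, every source returns the exact gradient. The state changes by the rules below whether or not the query is typical.

In state $(n,0)$, every source answers a typical query with $G'S$, and the state never changes. By (11), the bias is at most $B_*$. It remains to describe the states with $j<n$.

**Case (a).** In each round, draw independent Bernoulli variables $X_i$ with means

$$\pi_i=\min\{1,(G-B_i)_+^2/\sigma_i^2\}.$$

At a typical query, source $i$ returns

$$
g_i=G'S+\frac{X_i}{\pi_i}\Big(1-\frac{B_i}{G}\Big)_+e,
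$$

with the second term omitted if $\pi_i=0$. By (11), its bias is at most $B_i$. Its variance is zero if $\pi_i=0$, and otherwise at most $(1/\pi_i-1)(G-B_i)_+^2\le\sigma_i^2$.

The state moves to $(j+1,0)$ if some $X_i=1$. The expected number of moves in $T$ rounds is at most $TI(G)$, which is at most $(n-1)/2$ when $c_1\le c_0/6$. By Markov's inequality, the final state has $j<n$ with probability at least $1/2$.

**Case (b).** If $l<\lfloor k/2\rfloor$, the state moves to $(j,l+1)$, and every source answers a typical query with

$$
G'\Big[S-\Big(0,\ \Lambda_j\frac{v_{j,l+1}}{\sqrt k\,\hat s}\Big)\Big].
$$

The part of $u''$ that remains hidden satisfies

$$
\frac{\|u''-k^{-1/2}v_{j,l+1}\|^2}{\hat s^2}\le\frac{k-l-1}{k-l}\le1-\frac1k .
$$

By (10), the bias is at most $G(\sqrt{1-1/k}+\zeta')$. This subcase requires $k\ge2$, so (8) makes the bias at most $B_*$ for small $\zeta$.

If $l=\lfloor k/2\rfloor$, every source returns the exact gradient, and the state moves to $(j+1,0)$.

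Each link takes more than $k/2$ rounds. Reaching $j=n$ therefore takes more than $(n-1)k/2\ge c_0M(G)Z/12$ rounds. When $c_1\le c_0/12$, the final state has $j<n$.

In both cases Assumption 2 holds for every realization of the random vectors.

### B.5 Completion of the Proof

Fix an algorithm. Consider an auxiliary run in which every query is answered by the rule for typical queries, with $\nabla F$ replaced by the gradient of the right side of (9). In this run:

- the state sequence depends only on the variables $X_i$;
- each answer depends on the random vectors only through those disclosed by the end of its round.

Condition on the algorithm's random seed, all the variables $X_i$, and the vectors disclosed before a given query. The query is then fixed. Each undisclosed vector is uniform on the unit sphere of a subspace of dimension at least $D-nk$. By Markov's inequality and a union bound, all $T$ queries and the output are typical with probability at least

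$$
1-\frac{(T+1)\,n(k+1)}{\zeta^2(D-nk)} .
$$

On this event, the auxiliary and actual runs coincide, by induction on the round.

At a typical output in state $(j,l)$, either $\|x\|\ge\varrho$ or $|x_j|<1$. Lemma 8 then gives

$$
\|\nabla f(\hat\theta)\|\ge
\begin{cases}
G' & \text{if } j<n,\\
G'(\vartheta-2\sqrt k\,\zeta) & \text{if } j=n.
\end{cases}
$$

The final state has $j<n$ with probability at least $1/2$. The worst-case risk is at least the average over the random vectors. Letting $D\to\infty$ and then $\zeta\to0$ proves $\mathcal R(T)\ge(G^2+B_*^2)/2$. ∎

## Appendix C: Proofs of Theorem 5 and the Corollaries

### C.1 Proof of Theorem 5

**Upper bound.** Take $G>G_T$ close enough to $G_T$ that $M(G)\ge4$. Then $TI(G)\ge M(G)$. With weights (3), the mixed response has bias at most $B=\sum_i\alpha_iB_i\in[B_*,G]$ and variance at most $\sigma^2=\sum_i\alpha_i^2\sigma_i^2$.

If $I(G)=\infty$, then $\sigma=0$. Otherwise let $W=\sum_i(G-B_i)_+/\sigma_i^2$, so that $G-B=I(G)/W$ and $\sigma^2=I(G)/W^2$. In both cases $\sigma^2=(G-B)^2/I(G)$, and

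$$
\sigma\sqrt{\frac{\lambda(G)\Delta}{T}}=G(G-B)\sqrt{\frac{M(G)}{TI(G)}}\le G^2-B_*^2 .
$$

Theorem 3 applies and gives $\mathcal R(T)\le G^2+C(G^2-B_*^2)+CL\Delta/T$. Let $G$ decrease to $G_T$.

**First term of the lower bound.** Suppose $G_T>B_*$, and put

$$\tau=\sqrt{c_1}/2,\qquad \bar G=\frac{B_*+G_T}{2},\qquad G=B_*+\tau(G_T-B_*).$$

Since $B_i\ge B_*$, we have $(G-B_i)_+\le2\tau(\bar G-B_i)_+$. Since $G\le\bar G<G_T$, it follows that

$$
TI(G)\le c_1TI(\bar G)<c_1M(\bar G)\le c_1M(G).
$$

Theorem 4(a) gives

$$\mathcal R(T)-B_*^2\ge\tfrac12(G^2-B_*^2)\ge\tfrac{\tau^2}2(G_T^2-B_*^2).$$

**Second term of the lower bound.** Put $G^2=B_*^2+c_1^2(H_T^2-B_*^2)$. Then $c_1H_T\le G\le H_T$, so $\lambda(G)\ge c_1\lambda(H_T)$. Hence

$$
T(G^2-B_*^2)=c_1^2\lambda(H_T)\Delta\le c_1\lambda(G)\Delta .
$$

Theorem 4(b) gives $\mathcal R(T)-B_*^2\ge c_1^2\lambda(H_T)\Delta/(2T)$. If $G_T=B_*$, this already proves the lower bound in (5). Otherwise, average the two lower bounds. ∎

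### C.2 Proof of Corollary 6

Both sides vanish if $\sigma=0$, so let $\sigma>0$. Since $M$ is a minimum over $q$, we have $G_T=\min_qG_{(q)}$, where $G_{(q)}>B$ solves

$$(G-B)^2G^{1+1/q}=A_q.$$

This equation implies $G_{(q)}-B\le A_q^{q/(3q+1)}\le G_{(q)}$. Therefore $G_{(q)}\asymp B+A_q^{q/(3q+1)}$. Substituting into

$$
G_{(q)}^2-B^2\asymp G_{(q)}(G_{(q)}-B)=\big(A_qG_{(q)}^{1-1/q}\big)^{1/2}
$$

gives (6). ∎

### C.3 Proof of Corollary 7

The upper bound is Theorem 3 with $G=\sqrt\epsilon$.

For the lower bound, take $G^2=B^2+3(\epsilon-B^2)$, so that $\sqrt\epsilon\le G\le2\sqrt\epsilon$. Then

$$
\frac{M(G)}{I(G)}\ge\frac{\lambda\Delta\sigma^2}{9(\epsilon-B^2)^2},\qquad \frac{M(G)}{1-B^2/G^2}\ge\frac{\lambda\Delta}{3(\epsilon-B^2)} .
$$

If $T$ is at most $c_1$ times either right side, Theorem 4 gives $\mathcal R(T)\ge B^2+\frac32(\epsilon-B^2)>\epsilon$. ∎
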